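# LQG online learning with a preview of the inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

In LQG online learning, a linear model is fitted to a stream of examples, and each update of the estimate is charged $\gamma$ times its squared norm. We ask what is gained when the inputs, without their labels, are revealed $h$ stages in advance. Such a preview leaves the Kalman-filter estimate unchanged. Nevertheless, for fixed $\gamma$ and concentrated isotropic inputs in dimension $d$, it lowers the optimal excess cost from order $d$ (no preview) to order $\sqrt d$ (one input) and to order $\log d$ (all inputs). A formula for the optimal excess cost is derived, explicit up to one scalar equation. Its relative error is $O(d^{-1/2}\log^2d)$, uniformly in $\gamma$ and $h$. A moving-horizon rule with an explicit scalar terminal weight is shown to attain it.

## 1. Introduction

Gnecco, Bemporad, Gori and Sanguineti [1] formulated online regression with penalized updates as an optimal control problem. Its solution follows the Kalman-filter (KF) estimate with a lag. The filter obeys a stochastic Riccati equation, since past inputs are known. The lag is governed by an Average Riccati Equation (ARE), since future inputs are not.

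### 1.1 The question

Inputs often wait in a queue before being served and labeled, so the learning machine can see some of them early. They say nothing about the unknown parameter, but they do say in which directions a lag is about to be costly. *How much is this knowledge worth, and how long should the queue be?*

With a preview, the ARE becomes an equation for a matrix-valued function of $h$ vectors. We determine its optimal cost in high dimension, for every preview length and every regularization parameter.

### 1.2 Relationships with other work

Optimal preview control is well understood for additive disturbances and reference signals [2, 3, 4]. There the preview adds a feedforward term and leaves the feedback gain unchanged, whereas here the gain itself changes. Previews of cost matrices are studied in [5, 6], which bound the regret for uniformly positive-definite costs. Our cost matrices have rank one, and we compute the optimal value.

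Without preview, tracking a martingale under a quadratic movement cost is solved in [7], and more general adjustment costs for Bayesian learners are considered in [8]. Regression with inputs known beforehand, but with free updates, is studied in [9].

An unlimited preview gives a random Riccati recursion. Stationary solutions of such recursions were studied by Bougerol [10], and their high-dimensional spectra by Vakili and Hassibi [11], the work technically closest to ours. A finite preview inserts a conditional expectation into each step, which places it outside that setting. We know of no earlier determination of the optimal cost in this case.

The proofs borrow three classical ideas: coupled Riccati equations for jump systems [12], the replacement of a random rank-one term by a self-consistent scalar [13, 14], and the Gelfand–Dikii differential equation for the diagonal of a Green's function [15].

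### 1.3 Organization of the paper

Section 2 summarizes the results. Section 3 states the problem and reduces it to a Riccati equation. Section 4 gives the high-dimensional solution. Section 5 describes two extensions, and Section 6 concludes. The proofs are in the Appendix.

## 2. Overview of the main results

We call *price* the total cost paid in excess of the prediction loss of the KF estimate. Let $\nu$ be the average prior variance of a component of the parameter.

- *We compute the optimal price* for all $h\ge1$ and $\gamma>0$ (Proposition 2). Table 1 shows the outcome for fixed $\gamma$.
- *We attain it by a moving-horizon rule* (Proposition 3). Taking the terminal weight from the ARE instead can lose a factor of order $\sqrt d$ (Remark 2).
- *We locate two thresholds* (Proposition 4). For fixed $\gamma$, a preview is asymptotically as good as an unlimited one exactly when $h\gg d/\log^2d$. An unlimited preview gains an unbounded factor exactly when $\gamma\ll d^2$.

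| Preview | Optimal price divided by $\nu\gamma$ |
|---|---|
| $h=0$ | $2d/(1+\sqrt{1+4\gamma})$ |
| $h=1$ | $(1+o(1))\sqrt d$ |
| $1\le h=o(d)$ | $(1+o(1))(\sqrt{d/h}+\log h)$ |
| $h=\infty$ | $\log(d/4)+1+C_{\rm E}+o(1)$ |

Table 1: Fixed $\gamma$ and $d\to\infty$. Here $C_{\rm E}$ is Euler's constant.

## 3. Online learning with a preview

### 3.1 Problem formulation

A prime denotes transposition, $\|\cdot\|$ is the Euclidean or operator norm, and $x_{i:j}:=(x_i,\dots,x_j)$.

**Assumption 1 (Data generation)** *For $k\ge0$, $y_k=w'x_k+\varepsilon_k$, where $w\sim\mathcal N(0,\Sigma_w)$, $\Sigma_w\succ0$, and $\varepsilon_k\sim\mathcal N(0,\sigma_\varepsilon^2)$, $\sigma_\varepsilon>0$. The inputs $x_k\in\mathbb R^d$ are identically distributed, with $\overline Q:=\mathbb E\,x_kx_k'\succ0$. The variables $w,\{x_k\},\{\varepsilon_k\}$ are independent.*

**Assumption 2 (Learning machine with preview $h\in\{0,1,\dots,\infty\}$)** *The estimates satisfy $\hat w_0=0$ and $\hat w_{k+1}=\hat w_k+u_k$. The update $u_k$ is any measurable function of $\mathcal I_k:=(y_{0:k},x_{0:k+h})$.*

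**Problem $\mathrm{OLL}^{N,h}_\gamma$.** *Given $\gamma>0$, choose the updates to minimize*
$$J^N_\gamma:=\mathbb E\Big\{\sum_{k=0}^{N}\big((\hat w_k-w)'x_k\big)^2+\gamma\sum_{k=0}^{N-1}\|u_k\|^2\Big\}.$$

The case $h=0$ is the problem of [1]. Let $\hat w_k^\dagger:=\mathbb E\{w\mid y_{0:k},x_{0:k}\}$ be the KF estimate, with $\hat w^\dagger_{-1}=0$. If updates were free, the optimal value for every $h$ would be
$$J^{N,\dagger}:=\sum_{k=0}^N\mathbb E\big((\hat w^\dagger_{k-1}-w)'x_k\big)^2 .$$

**Definition 1 (Price)** *The price of an updating rule is $\lim_N(J^N_\gamma-J^{N,\dagger})$. The optimal price is $\Pi_h:=\lim_N(\min J^N_\gamma-J^{N,\dagger})$.*

Clearly $\Pi_h$ is nonincreasing in $h$. We set $\nu:=\operatorname{Tr}\Sigma_w/d$.

### 3.2 Solution by dynamic programming

Let $V_k:=x_kx_k'/\gamma$ and $\Phi(K):=I-(I+K)^{-1}$. For a positive-semidefinite matrix function $P$ of $h$ inputs, define
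$$(\mathcal TP)(x_{1:h}):=\Phi\big(\mathbb E\{V_1+P(x_{2:h+1})\mid x_{1:h}\}\big).$$

**Proposition 1 (Riccati equation with preview)** *Let Assumptions 1 and 2 hold. The iterates $\mathcal T^n0$ increase to a solution $P_h\preceq I$ of $P_h=\mathcal TP_h$. Problem $\mathrm{OLL}^{N,h}_\gamma$ is solved by*
$$u_k=-(\mathcal T^{N-k}0)(x_{k+1:k+h})\,(\hat w_k-\hat w_k^\dagger),$$
*and*
$$\Pi_h=\gamma\operatorname{Tr}\big(\mathbb E\{P_h\}\,\Sigma_w\big).\tag{1}$$

For $h=0$ this equation is a rescaled ARE. If $\overline Q=I$, its solution is $P_0=p_0I$, and
$$p_0=\frac{2}{1+\sqrt{1+4\gamma}},\qquad \Pi_0=\nu\gamma d\,p_0.\tag{2}$$

## 4. The optimal price in high dimension

**Assumption 3 (Concentrated isotropic inputs)** *One has $\overline Q=I$ and, for every symmetric matrix $M$,*
$$\big(\mathbb E|x_k'Mx_k-\operatorname{Tr}M|^6\big)^{1/6}\le\kappa\,(\operatorname{Tr}M^2)^{1/2}.$$

This holds with $\kappa$ independent of $d$ when the components of $x_k$ are independent and centered, with unit variances and uniformly bounded twelfth moments [14, Lemma B.26]. It covers Gaussian inputs and, after rescaling, the uniform inputs simulated in [1].

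### 4.1 The formula

Set
$$\ell_\infty:=\frac{d+\sqrt{d^2+16\gamma}}4,\qquad b_\infty:=\frac{\ell_\infty}2,$$
so that $\ell_\infty^2=\gamma+db_\infty$. For finite $h\ge1$, let $b=b_h\in(0,b_\infty)$ and $\ell=\ell_h:=\sqrt{\gamma+db}$ be determined by
$$h=\int_0^b\Big[1-\frac{4g}{\ell}\Big(1-\frac b\ell\Big)-\frac{4g}{d}\log\frac{\ell^2}{\gamma+dg}\Big]^{-1/2}\mathrm dg .\tag{3}$$
Lemma 2 shows that this equation has exactly one solution. With $\psi$ the digamma function, define for $1\le h\le\infty$
$$F_h:=\frac d{\ell_h}\Big(1-\frac{b_h}{\ell_h}\Big)+\psi\Big(1+\frac{\ell_h^2}d\Big)-\psi\Big(1+\frac\gamma d\Big).\tag{4}$$

**Proposition 2 (Optimal price)** *Let Assumptions 1–3 hold. There are $C$ and $d_0$, depending only on $\kappa$, such that for all $d\ge d_0$, all $\gamma>0$ and all $h\in\{1,2,\dots,\infty\}$,*
$$\Big|\frac{\Pi_h}{\nu\gamma}-F_h\Big|\le C\,\frac{\log^2d}{\sqrt d}\,\frac d{\ell_h}\le 2C\,\frac{\log^2d}{\sqrt d}\,F_h .\tag{5}$$

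**Remark 1** The large effect of a single input has a simple explanation. A machine that lags by $z$ and knows the next input $x$ can avoid the loss $(x'z)^2$ by moving along $x$, at the cost $\gamma(x'z)^2/\|x\|^2$. For fixed $\gamma$, lagging thus becomes cheaper by a factor of order $d$. The rest of the movement can then be spread over about $\sqrt d$ stages. In general, $\ell_h$ plays the role of this time scale.

### 4.2 A moving-horizon rule

Fix a finite window $1\le n\le h$. At stage $k$, put $\omega_0:=\hat w_k$, minimize
$$\sum_{j=1}^n\Big[\gamma\|\omega_j-\omega_{j-1}\|^2+\big((\omega_j-\hat w_k^\dagger)'x_{k+j}\big)^2\Big]+\frac\gamma{\ell_n}\|\omega_n-\hat w_k^\dagger\|^2\tag{6}$$
over $\omega_1,\dots,\omega_n$, and set $\hat w_{k+1}:=\omega_1$.

**Proposition 3 (Asymptotic optimality)** *Let Assumptions 1–3 hold, and let $H:=\lceil C_0\ell_\infty\log^2d\rceil$ for a suitable constant $C_0=C_0(\kappa)$. Then (5) also holds with $\Pi_h$ replaced by the price of rule (6) with $n=\min\{h,H\}$.*

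**Remark 2** One might close the window with the cost-to-go of [1], replacing $1/\ell_n$ by $p_0$. By (10) below, the gain is then at least $(n+1/p_0)^{-1}I$. By (24), the price is at least $\nu\gamma d\,(n+1/p_0)^{-2}$. For fixed $n$ and $\gamma$ this has order $d$, while the optimum has order $\sqrt d$.

### 4.3 Role of the preview length and of the regularization parameter

**Proposition 4 (Asymptotic regimes)** *Let Assumptions 1–3 hold with $\kappa$ fixed, and let $d\to\infty$.*

*(i) For fixed $\gamma$, Table 1 holds. Moreover, $\Pi_h/\Pi_\infty\to1$ if and only if $h\log^2d/d\to\infty$.*

*(ii) If $\gamma/d^2\to s\in(0,\infty)$, then*
$$\frac{\Pi_\infty}{\Pi_0}\to\sqrt s\,\Big(\frac1{2\lambda}+\log\frac{\lambda^2}s\Big),\qquad\lambda:=\frac{1+\sqrt{1+16s}}4 .$$
*The ratio tends to $0$ if $\gamma/d^2\to0$, and to $1$ if $\gamma/d^2\to\infty$.*

## 5. Extensions

*a)* **Non-isotropic inputs.** Suppose that $\alpha I\preceq\overline Q\preceq\beta I$ and that $\overline Q^{-1/2}x_k$ satisfies Assumption 3. The change of variables $w\mapsto\overline Q^{1/2}w$ produces isotropic inputs and a penalty between those with parameters $\gamma/\beta$ and $\gamma/\alpha$. It also multiplies $\nu$ by a number in $[\alpha,\beta]$. Hence the orders in Table 1 persist for fixed $0<\alpha\le\beta$.

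*b)* **Arbitrary inputs.** A lag $z$ orthogonal to $x_1,\dots,x_{j-1}$ can be removed in $j$ equal steps, at total cost $\gamma\|z\|^2/j$. So the $j$-th largest eigenvalue of $P_\infty$ is at most $1/j$. For $\Sigma_w=\nu I$, Assumptions 1 and 2 alone therefore give $\Pi_\infty/(\nu\gamma)\le\sum_{j\le d}1/j$. For fixed $\gamma$, Table 1 shows that the inputs of Assumption 3 come within $\log4-1+o(1)$ of this universal bound.

## 6. Discussion

In LQG online learning, unlabeled data can reduce the price of regularization from linear to logarithmic in the dimension, without improving the KF estimate at all. The whole transition is described by the single scalar $b_h$, which also supplies an asymptotically optimal terminal weight. The exact constants rely on isotropy. Covariances with decaying spectra, as in the kernel version of [1], are not covered.

## Appendix: proofs

For $K\succeq0$, completing the square gives
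$$\|u\|^2+(z+u)'K(z+u)=z'\Phi(K)z+(u+\Phi(K)z)'(I+K)(u+\Phi(K)z).\tag{7}$$
Thus $\Phi$ is monotone. Let $M:=I-\Phi(K)$. Trying $u=-\Phi(K)z$ with another matrix $K_1\succeq0$ yields
$$\Phi(K_1)\preceq\Phi(K)^2+MK_1M=\Phi(K)+M(K_1-K)M.\tag{8}$$

**Proof of Proposition 1**

The map $\mathcal T$ is monotone and takes values between $0$ and $I$. The first claim follows by monotone convergence.

Let $\mathcal G_k$ be generated by $y_{0:k}$ and all the inputs. Then $\hat w_k^\dagger=\mathbb E\{w\mid\mathcal G_k\}$. The increment $\Delta_k:=\hat w^\dagger_k-\hat w^\dagger_{k-1}$ has mean zero given $\mathcal G_{k-1}$, and is independent of $x_{k+1:\infty}$. The posterior covariance $(\Sigma_w^{-1}+\sigma_\varepsilon^{-2}\sum_{j\le k}x_jx_j')^{-1}$ is bounded and tends to $0$ almost surely, so $\sum_k\mathbb E\,\Delta_k\Delta_k'=\Sigma_w$.

We may assume square-integrable updates. Put $v_k:=\hat w_k-\hat w^\dagger_{k-1}$ and $z_k:=v_k-\Delta_k$, so that $v_0=0$ and $v_{k+1}=z_k+u_k$. Since $v_k$ is $\mathcal G_{k-1}$-measurable,
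$$J_\gamma^N-J^{N,\dagger}=\gamma\sum_{k<N}\mathbb E\{\|u_k\|^2+v_{k+1}'V_{k+1}v_{k+1}\}.$$
Let $A_k:=(\mathcal T^{N-k}0)(x_{k+1:k+h})$. For $k<N$, we have $A_k=\Phi(K_k)$ with $K_k:=\mathbb E\{V_{k+1}+A_{k+1}\mid\mathcal I_k\}$. By (7),
$$\begin{aligned}\mathbb E\{\|u_k\|^2+v_{k+1}'(V_{k+1}+A_{k+1})v_{k+1}\}&\ge\mathbb E\,z_k'A_kz_k\\&=\mathbb E\,v_k'A_kv_k+\operatorname{Tr}(\mathbb EA_k\;\mathbb E\Delta_k\Delta_k'),\end{aligned}$$
with equality for $u_k=-A_kz_k$. Summing and using $A_N=0$, the minimal excess cost is $\gamma\sum_{k<N}\operatorname{Tr}(\mathbb EA_k\,\mathbb E\Delta_k\Delta_k')$. This tends to (1). ■

The proofs of Propositions 2 and 3 rest on five lemmas. From now on Assumption 3 holds, $d$ is large in terms of $\kappa$, and the constants in $C$ and $O(\cdot)$ depend only on $\kappa$. We write $\kappa_1:=1+\kappa^2$, and $\mathbb E_k$ for expectation over $x_k$ alone. Note that $\max\{d/2,\sqrt\gamma\}\le\ell_\infty\le d/2+\sqrt\gamma$.

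For $W\succeq0$, define the symmetric matrix $\mathcal R(x_{1:n};W)$ by
$$z_0'\mathcal R(x_{1:n};W)z_0=\min_{z_1,\dots,z_n}\Big\{\sum_{k=1}^n\big(\|z_k-z_{k-1}\|^2+z_k'V_kz_k\big)+z_n'Wz_n\Big\}.$$
For $n=0$ it equals $W$. A scalar weight $r$ stands for $rI$. By (7),
$$\mathcal R(x_{1:n};W)=\Phi\big(V_1+\mathcal R(x_{2:n};W)\big)=\mathcal R\big(x_{1:n-1};\Phi(V_n+W)\big).\tag{9}$$
The optimal path satisfies $z_k=(I-\mathcal R(x_{k:n};W))z_{k-1}$, so its norm does not increase. Dropping the matrices $V_k$ gives
$$\mathcal R(x_{1:n};r)\succeq(n+1/r)^{-1}I.\tag{10}$$
Finally, set
$$Z_1:=I,\qquad Z_{k+1}:=\Phi(Z_k+V_k),\qquad\Lambda(B):=\mathbb E_x\frac{xx'}{\gamma+x'Bx},$$
where $x$ is an independent input. Then $z'Z_kz$ is the least value of $\sum_{i\le k}\|z_i-z_{i-1}\|^2+\sum_{i<k}z_i'V_iz_i$ over paths from $z_0=0$ to $z_k=z$. In particular, $I/k\preceq Z_k\preceq I$.

**Lemma 1 (Replacing one input by a scalar)** *Let $r,c\ge0$ and $B:=(Z_k+rI)^{-1}$. There is a matrix $T$, depending on $r$ and $x_{1:k-1}$, such that $\|T\|\le1$ and*
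$$\mathbb E_k\mathcal R(x_{1:k};r)-\mathcal R(x_{1:k-1};\Phi(r+c))=T'\big[\Lambda(B)-c(I+cB)^{-1}\big]T.\tag{11}$$
*Moreover, for every $B\succeq0$,*
$$\Lambda(B)\succeq(\gamma+\kappa_1\operatorname{Tr}B)^{-1}I.\tag{12}$$

**Proof.** In the problem defining $\mathcal R(x_{1:k};r)$, omit $V_k$ and minimize over $z_1,\dots,z_{k-1}$. The result has the form
$$z_0'Az_0+(z_k-Tz_0)'B^{-1}(z_k-Tz_0).$$
Here $Tz_0$ is the endpoint of an optimal path, so $\|T\|\le1$. Adding $z_k'Vz_k$ and minimizing over $z_k$ gives the matrix $A+T'V(I+BV)^{-1}T$. Comparing $V=V_k$ with $V=cI$ proves (11).

For a unit vector $v$, the weight $(v'x)^2$ has mean one. Jensen's inequality gives $v'\Lambda(B)v\ge1/(\gamma+\mathbb E\{(v'x)^2x'Bx\})$. By Cauchy–Schwarz and Assumption 3, the covariance of $(v'x)^2$ and $x'Bx$ is at most $\kappa^2\operatorname{Tr}B$. This proves (12). ■

The next lemma constructs the scalars $c_k$ that will replace the matrices $V_k$.

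**Lemma 2 (The scalar profile)** *For each finite $h\ge1$, equation (3) has a unique solution $b$. It increases with $h$, and $2b/\ell\ge1-e^{-h/\ell}$.*

*There are numbers $g_k,r_k$ ($0\le k\le h$) with $g_0=0$, $g_h=b$ and $r_h=1/\ell$ such that the following hold for $1\le k\le h$, where $c_k:=1/(\gamma+dg_k)$:*
$$0.3\min\{k,\ell\}\le g_k\le\min\{k,\ell/2\},\qquad c_kg_k\le\frac1{2\ell},\qquad g_k\sqrt{c_k}\le\frac12,\qquad c_k\le\frac4d,\tag{13}$$
$$\frac1\ell\le r_k\le r_{k-1}\le2\sqrt{c_k},\qquad r_{k-1}-r_k=c_k-r_k^2+O(c_k^{3/2})\in[0,c_k],\tag{14}$$
$$g_k-g_{k-1}=1-2r_kg_k+O(\sqrt{c_k})\in[0,1].\tag{15}$$
*Furthermore,*
$$|r_0-F_h/d|\le Cd^{-1/2}\sum_{k=1}^hc_k.\tag{16}$$

**Proof.** *Step 1: a differential system.* Fix $b\in(0,b_\infty)$, so that $b<\ell/2$. The bracket in (3) is $1-4gq(g)$, where
$$q(g):=\frac1\ell\Big(1-\frac b\ell\Big)+\frac1d\log\frac{\ell^2}{\gamma+dg}>0\qquad(0\le g\le b).$$
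At $g=b$ the bracket equals $(1-2b/\ell)^2>0$. The function $1/(4g)-q(g)$ has derivative $-1/(4g^2)+1/(\gamma+dg)$, which is negative for $g<b_\infty$. Hence the bracket lies in $(0,1]$ on $[0,b]$.

Let $h(b)$ denote the integral. On $[0,h(b)]$, solve $\dot g=\sqrt{1-4gq(g)}$ with $g(0)=0$, so that $g(h(b))=b$. Put $c:=1/(\gamma+dg)$ and $\rho:=2q(g)/(1+\dot g)$. Then $\dot g=1-2\rho g$ and $\rho(1-\rho g)=q(g)$. Differentiating the last identity, we obtain
$$\dot\rho=\rho^2-c,\qquad\rho(h(b))=1/\ell.$$
The function $\rho^2-c$ vanishes at $h(b)$, and its derivative is at least $2\rho(\rho^2-c)$. It is therefore nonpositive. Thus $\rho$ is nonincreasing, and $1/\ell\le\rho\le\sqrt c$.

Next, $cg\le b/\ell^2\le1/(2\ell)$, so $2g\sqrt c\le\sqrt{2g/\ell}\le\frac12+g/\ell\le1$. Consequently $\frac12-g/\ell\le\dot g\le1-2g/\ell$, and
$$\frac\ell2(1-e^{-t/\ell})\le g(t)\le\frac\ell2(1-e^{-2t/\ell}).\tag{17}$$

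After the substitution $g=b\tau$, the bracket in (3) is nonincreasing in $b$ for each $\tau\in[0,1]$. Indeed, $b/\ell\le1/2$ and $(\gamma+db)/(\gamma+db\tau)$ are both nondecreasing in $b$. Hence $h(b)$ is continuous and strictly increasing, with $h(0+)=0$. As $b\uparrow b_\infty$ we have $2b/\ell\to1$, so the upper bound in (17) forces $h(b)\to\infty$. This and (17) prove the assertions on $b$.

*Step 2: discretization.* Let $h(b)=h$, and define
$$g_k:=g(k),\qquad r_k:=\frac1\ell+\sum_{j=k+1}^h\big(c_j-\rho(j)^2\big).$$
The first three bounds in (13) follow from Step 1. Since $\ell^2\ge db\ge0.3\,d\min\{1,\ell\}$, we have $\ell\ge1$. Thus $g_1\ge0.3$, which gives the fourth.

Comparing sums and integrals of the monotone functions $c$ and $\rho^2$ gives $|r_k-\rho(k)|\le c_k$ for $k\ge1$. This yields (14).

We have $|\ddot g|=|2(c-\rho^2)g-2\rho\dot g|\le2\sqrt c$. For $t\in(k-1,k]$, (17) gives $g(t)\ge0.3(t/k)g_k$, so $c(t)\le4(k/t)c_k$. Since $t-k+1\le t/k$,
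$$|g_k-g_{k-1}-\dot g(k)|\le\int_{k-1}^k(t-k+1)|\ddot g(t)|\,\mathrm dt\le4\sqrt{c_k}.$$
Together with $g_k|r_k-\rho(k)|\le\sqrt{c_k}/2$, this proves (15).

*Step 3: an almost conserved quantity.* Put
$$\mathcal E_k:=d\,r_k(1-r_kg_k)+\psi(1+\gamma/d+g_k).$$
Write $\delta:=g_k-g_{k-1}$ and $s:=r_{k-1}-r_k$. By (13)–(15),
$$r_{k-1}(1-r_{k-1}g_{k-1})-r_k(1-r_kg_k)=s(1-2r_kg_k)-s^2g_k+r_{k-1}^2\delta=c_k\delta+O(c_k^{3/2}).$$
Let $y:=\gamma/d+g_k=1/(dc_k)$, so that $y\ge g_k\ge0.3$. On $[y,y+1]$ the second derivative of $\psi$ is $O(y^{-2})$, and $\psi(y+1)-\psi(y)=1/y$. Linear interpolation and $1-\delta=O(g_k\sqrt{c_k})$ give
$$\psi(1+y)-\psi(1+y-\delta)=\frac\delta y+O\Big(\frac{1-\delta}{y^2}\Big)=dc_k\delta+O(dc_k^{3/2}).$$
Hence $\mathcal E_k-\mathcal E_{k-1}=O(dc_k^{3/2})$. Since $\mathcal E_h-\mathcal E_0=F_h-dr_0$, summation proves (16). ■

We record two consequences of (13) and $\ell^2=\gamma+db$:
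$$h\le\ell\ \Rightarrow\ dh\le4\ell^2;\qquad h\ge\ell\ \Rightarrow\ \ell\ge\max\{0.3d,\sqrt\gamma\}\ge\ell_\infty/3.\tag{18}$$

The central estimate is that the errors made by these replacements do not accumulate.

**Lemma 3 (Accuracy of the profile)** *For $1\le k\le h<\infty$, let $B_k:=(Z_k+r_kI)^{-1}$. For any deterministic $\tilde c=c_k+O(c_k^{3/2})$,*
$$\mathbb E\big\|\Lambda(B_k)-\tilde c(I+\tilde cB_k)^{-1}\big\|\le Cd^{-1/2}c_k.$$

**Proof.** *Step 1: bounds for every realization.* Let $m_k:=\gamma+\operatorname{Tr}B_k$. We claim that
$$\tfrac12I\preceq B_k\preceq\min\{k,\ell\}I\preceq4g_kI,\qquad\frac1{8c_k}\le m_k\le\frac4{c_k}.\tag{19}$$
Only the lower bound on $m_k$ needs an argument. Let $j:=\min\{k,\lceil d/2\rceil\}$, and let $z$ be orthogonal to $x_{k-j+1},\dots,x_{k-1}$. The path that stays at $0$ and then reaches $z$ in $j$ equal steps shows that $z'Z_kz\le\|z\|^2/j$. So at least $d/2$ eigenvalues of $Z_k$ are at most $1/j$. Since $r_k\le1/g_k$ and $g_k\le k$, we get $\operatorname{Tr}B_k\ge\frac d4\min\{g_k,d/2\}$. The claim follows because $dg_k\le d\ell_\infty/2\le d^2+\gamma$.

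*Step 2: averaging over one input.* Fix $B_k$ and let $\zeta:=(x'B_kx-\operatorname{Tr}B_k)/m_k$. By (19) and Assumption 3, $\mathbb E_x|\zeta|^6\le Cd^{-3}$. For a unit vector $v$, consider
$$\frac{(v'x)^2}{m_k(1+\zeta)}-\frac{(v'x)^2}{m_k}.$$
On $\{\zeta\ge-1/2\}$ its modulus is at most $2(v'x)^2|\zeta|/m_k$, whose mean is $O(d^{-1/2}/m_k)$.

On $\{\zeta<-1/2\}$ it lies in $[0,2]$, because $B_k\succeq I/2$. This event has probability $O(d^{-3})$. It is empty unless $\gamma<\operatorname{Tr}B_k\le2d\ell_\infty$, which forces $\gamma=O(d^2)$ and $m_k=O(d^2)$. Its contribution is therefore $O(d^{-1}/m_k)$. We conclude that
$$\|\Lambda(B_k)-I/m_k\|\le Cd^{-1/2}c_k.\tag{20}$$
Also, since $x'B_k^2x\le\|B_k\|(\gamma+x'B_kx)$,
$$\mathbb E_x\Big|\frac{x'B_k^2x}{\gamma+x'B_kx}-\frac{\operatorname{Tr}B_k^2}{m_k}\Big|\le\frac{\mathbb E_x|x'B_k^2x-\operatorname{Tr}B_k^2|}{m_k}+\|B_k\|\,\mathbb E_x|\zeta|\le C\sqrt d\,c_kg_k^2\le C\sqrt d.\tag{21}$$

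*Step 3: a contracting recursion for the trace.* Define $\tilde c_k$ by $\Phi(r_k+\tilde c_k)=r_{k-1}$. By (14),
$$\tilde c_k=r_{k-1}-r_k+\frac{r_{k-1}^2}{1-r_{k-1}}=c_k+O(c_k^{3/2}).$$
Let $\Gamma_k:=(Z_k+(r_k+\tilde c_k)I)^{-1}$ and $D_k:=\operatorname{Tr}\Gamma_k/d-g_k$. Then $\Gamma_1=(1-r_0)I$, so $D_1=O(d^{-1/2})$ by (15). The identity
$$\Big(\Phi(K)+\frac r{1-r}I\Big)^{-1}=(1-r)I+(1-r)^2(K+rI)^{-1}$$
and the Sherman–Morrison formula give
$$\Gamma_{k+1}=(1-r_k)I+(1-r_k)^2\Big(B_k-\frac{B_kx_kx_k'B_k}{\gamma+x_k'B_kx_k}\Big).\tag{22}$$
By (13)–(15), $r_{k+1}g_{k+1}-r_kg_k=O(d^{-1/2})$, and the profile obeys the matching relation
$$g_{k+1}=(1-r_k)+(1-r_k)^2g_k+O(d^{-1/2}).$$

We have $c_k\|B_k\|\le4/d$ and $c_k\|B_k\|^2\le4$. Hence $B_k-\Gamma_k=\tilde c_kB_k^2(I+\tilde c_kB_k)^{-1}$ has norm $O(g_k/d)$, and differs from $c_kB_k^2$ by $O(d^{-1/2})$ in norm. Moreover,
$$\Big(c_k-\frac1{m_k}\Big)\frac{\operatorname{Tr}B_k^2}d=\theta_k\Big(\frac{\operatorname{Tr}B_k}d-g_k\Big)=\theta_k\big(D_k+O(g_k/d)\big),$$
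where, by (13) and (19),
$$0\le\theta_k:=\frac{c_k\operatorname{Tr}B_k^2}{m_k}\le c_k\min\{k,\ell\}\le\frac5{3\ell}.$$
Taking traces in (22) and using (21), we obtain
$$D_{k+1}=(1-r_k)^2(1+\theta_k)D_k+\eta_k,\qquad\mathbb E|\eta_k|\le Cd^{-1/2}.$$
Since $r_k\ge1/\ell$, the multiplier is at most $e^{-1/(3\ell)}$ for every realization. Thus $\mathbb E|D_k|\le Cd^{-1/2}\min\{k,\ell\}\le Cd^{-1/2}g_k$, and
$$\mathbb E|1/m_k-c_k|\le8c_k^2\,\mathbb E|\operatorname{Tr}B_k-dg_k|\le Cd^{-1/2}c_k.$$
Combine this with (20) and $\|\tilde c(I+\tilde cB_k)^{-1}-c_kI\|\le Cd^{-1/2}c_k$. ■

**Lemma 4 (Stability with a finite preview)** *For $1\le h<\infty$, one has $P_h\succeq\mu I$ with $1/\mu=C(h+\ell)$.*

**Proof.** Let $c:=1/(\gamma+\kappa_1dh)$. For $r\ge0$, the matrix $B=(Z_h+rI)^{-1}$ satisfies $B\preceq hI$, so $\Lambda(B)\succeq cI$ by (12). By (11) and (9),
$$\mathcal T\mathcal R(\,\cdot\,;r)\succeq\mathcal R(\,\cdot\,;\Phi(r+c)).$$
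Starting from $\mathcal T^h0=\mathcal R(\,\cdot\,;0)$ and iterating, we get $P_h\succeq\mathcal R(\,\cdot\,;r_*)$, where $r_*>0$ solves $r_*=\Phi(r_*+c)$. This equation gives $1/r_*\le1+c^{-1/2}$, which is $O(h+\ell)$ by (18). Now apply (10). ■

**Lemma 5 (Forgetting with an unlimited preview)** *Let $P^{(k)}:=P_\infty(x_{k:\infty})$ and $T:=(I-P^{(H)})\cdots(I-P^{(1)})$. If $C_0$ is large enough, then $\mathbb E\|T\|^2\le2/d$.*

**Proof.** Fix $\eta>0$ and $p:=\lceil\log d\rceil+1$. The matrices $S:=(P^{(2)}+\eta I)^{-1}$ and $S_+:=(P^{(1)}+\eta I)^{-1}$ are bounded and have the same law, and $S$ is independent of $x_1$. Since $\Phi(K)+\eta I\succeq\Phi(K+\eta I)$,
$$S_+\preceq I+X,\qquad X:=S-\frac{Sx_1x_1'S}{\gamma+x_1'Sx_1},\qquad 0\preceq X\preceq S.$$
For a unit eigenvector $v$ of $X$, we have $v'S^{p-1}v\ge(v'Sv)^{p-1}\ge(v'Xv)^{p-1}$. Hence $\operatorname{Tr}X^p\le\operatorname{Tr}(XS^{p-1})$. Using $(1+t)^p\le t^p+p(1+t)^{p-1}$, we find
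$$\operatorname{Tr}S_+^p\le\operatorname{Tr}S^p-\frac{x_1'S^{p+1}x_1}{\gamma+x_1'Sx_1}+p\operatorname{Tr}(I+S)^{p-1}.$$
Let $Y:=(\operatorname{Tr}S^{p+1}/d)^{1/(p+1)}$. By the power-mean and Minkowski inequalities, $\operatorname{Tr}S\le dY$ and $\operatorname{Tr}(I+S)^{p-1}\le d(1+Y)^{p-1}$. Taking expectations and using (12) gives
$$\mathbb E\frac{Y^{p+1}}{\gamma+\kappa_1dY}\le p\,\mathbb E(1+Y)^{p-1}.$$

Choose $y_0:=Cp\ell_\infty\ge p$ so that $y^2/(\gamma+\kappa_1dy)\ge6p$ for all $y\ge y_0$. Since $(1+Y)^{p-1}\le3\max\{Y,y_0\}^{p-1}$, it follows that $\mathbb E\{Y^{p-1};Y\ge y_0\}\le y_0^{p-1}$. Hence $\mathbb EY^{p-1}\le2y_0^{p-1}$.

Now $\|S\|\le eY$. Letting $\eta\downarrow0$, each $s_k:=1/\lambda_{\min}(P^{(k)})$ has $L^{p-1}$ norm at most $2ey_0$. The same holds for the average $\bar s$ of $s_1,\dots,s_H$. Markov's inequality gives $\Pr\{\bar s>2e^2y_0\}\le1/d$. Finally,
$$\|T\|\le\exp\Big(-\sum_{k=1}^H1/s_k\Big)\le\exp(-H/\bar s),$$
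so it suffices that $H\ge e^2y_0\log d$. ■

**Proof of Propositions 2 and 3**

The second inequality in (5) follows from $b_h\le\ell_h/2$. We prove the first for $h\le H$ in Steps 1–3, and for $h>H$ in Step 4.

*Step 1: the mean gain of the rule.* With $n=h$, rule (6) reads $u_k=-\tilde P(x_{k+1:k+h})(\hat w_k-\hat w_k^\dagger)$, where $\tilde P:=\mathcal R(\,\cdot\,;1/\ell)$. Apply (11) with $r=r_k$ and $c=\tilde c_k$, take expectations, and sum over $k=1,\dots,h$. The sum telescopes to $\mathbb E\tilde P-r_0I$. Lemma 3 and (16) give
$$\big\|\mathbb E\tilde P-(F_h/d)I\big\|\le Cd^{-1/2}\sum_{k=1}^hc_k.$$
If $\gamma\le d^2$, then $\ell\le2d$, and we use $c_k\le5/(3\ell\min\{k,\ell\})$. Otherwise we use $c_k\le1/\gamma\le4/\ell^2$. In both cases $\sum_kc_k\le C(\log d+h/\ell)/\ell$. By (18) and $h\le H$, we have $h/\ell\le C\log^2d$. Therefore
$$\big\|\mathbb E\tilde P-(F_h/d)I\big\|\le C\epsilon,\qquad\epsilon:=\frac{\log^2d}{\ell\sqrt d}.\tag{23}$$

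*Step 2: no rule is much better.* Define the residual
$$\Xi(x_{1:h-1}):=\mathbb E_h\tilde P(x_{1:h})-\mathcal R(x_{1:h-1};1/\ell).$$
The solution of $\Phi(1/\ell+c)=1/\ell$ is $c=1/(\ell^2-\ell)=c_h+O(c_h^{3/2})$. Lemmas 1 and 3 thus give $\mathbb E\|\Xi\|\le Cd^{-1/2}\ell^{-2}$. By Lemma 4 and (10), we may choose $1/\mu=C(h+\ell)$ so that both $P_h\succeq\mu I$ and $\tilde P\succeq\mu I$. Then $\mathbb E\|\Xi\|/\mu\le C\epsilon$.

Let $M:=I-P_h$. From (8), (9) and $P_h=\mathcal TP_h$,
$$\tilde P-P_h\preceq M\big[\mathbb E_{h+1}(\tilde P-P_h)(x_{2:h+1})-\Xi(x_{2:h})\big]M.$$
Set $\xi:=\max\{0,\lambda_{\max}(\tilde P-P_h)\}$. Since $x_{1:h}$ and $x_{2:h+1}$ have the same law, $\mathbb E\xi\le(1-\mu)(\mathbb E\xi+\mathbb E\|\Xi\|)$. Hence $\mathbb E\xi\le C\epsilon$. By (1) and (23),
$$\Pi_h\ge\nu\gamma(F_h-Cd\epsilon).$$

*Step 3: the price of the rule.* Let $\tilde M:=I-\tilde P$. The affine map
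$$U\ \mapsto\ \tilde P^2+\tilde M\big[V_1+\mathbb E_{h+1}U(x_{2:h+1})\big]\tilde M\tag{24}$$
preserves bounded functions, because $\tilde P^2+\tilde MV_1\tilde M\preceq\tilde P$ by the identity in (8). It is a contraction in the supremum norm. Let $U\succeq0$ be its fixed point.

Repeat the computation in the proof of Proposition 1, with the iterates of (24) in place of those of $\mathcal T$. For rule (6) every step is an equality, so its price is $\gamma\operatorname{Tr}(\mathbb E\{U\}\Sigma_w)$. The identity in (8) also gives
$$U-\tilde P=\tilde M\big[\mathbb E_{h+1}(U-\tilde P)(x_{2:h+1})+\Xi(x_{2:h})\big]\tilde M.$$
As before, $\mathbb E\|U-\tilde P\|\le\mathbb E\|\Xi\|/\mu\le C\epsilon$. By (23), the price of the rule is at most $\nu\gamma(F_h+Cd\epsilon)$. It is at least $\Pi_h$, so both propositions hold for $h\le H$.

*Step 4: longer previews.* Let $H<h\le\infty$. Iterating $P_\infty=\mathcal TP_\infty$ gives $P_\infty=\mathcal R(x_{1:H};P^{(H+1)})$. The corresponding optimal path ends at $Tz_0$, with $T$ as in Lemma 5. Using this path in the problem with terminal weight $1/\ell_H$, we get
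$$\mathcal R(x_{1:H};1/\ell_H)\preceq P_\infty+T'T/\ell_H.$$
Combine this with Lemma 5, with (23) at $H$, and with $\Pi_\infty\le\Pi_h\le\Pi_H$. Both $\Pi_h$ and the price of the rule with window $H$ then equal
$$\nu\gamma\big(F_H+O(\sqrt d\,\log^2d/\ell_H)\big).$$

It remains to compare $H$ with $h$. Since $b_H/\ell_H^2\le b_\infty/\ell_\infty^2=1/(4b_\infty)$, Lemma 2 gives
$$\frac{b_H}{b_\infty}\ge\Big(\frac{2b_H}{\ell_H}\Big)^2\ge1-2e^{-H/\ell_\infty}\ge1-\frac2d.$$
Thus $b_h/b_H$ and $\ell_h/\ell_H$ are $1+O(1/d)$. The derivative of (4) with respect to $\log b$ is $O(d/\ell)$, because $b\le\ell/2$ and the derivative of $\psi(1+t)$ is at most $1/t$. So $|F_h-F_H|=O(1/\ell_h)$, which completes the proof. ■

**Proof of Proposition 4**

We use Proposition 2 and the bounds $\log(t+\frac12)\le\psi(1+t)\le\log(1+t)$, valid for $t\ge0$.

(i) The row $h=0$ is (2). If $1\le h=o(d)$, Step 1 of Lemma 2 gives $1\ge\dot g\ge1-2g\sqrt c\ge1-2\sqrt{h/d}$. Hence $b\sim h$, $\ell\sim\sqrt{dh}$, and
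$$F_h=(1+o(1))\sqrt{d/h}+\log h+O(1).$$
For $h=\infty$ we have $\ell_\infty\sim d/2$, so $F_\infty=1+\log(d/4)-\psi(1)+o(1)$, where $-\psi(1)=C_{\rm E}$. The first error bound in (5) is $o(1)$ in this case. This proves Table 1.

For fixed $\theta>0$ and $h=\lceil\theta d/\log^2d\rceil$, the table gives $\Pi_h/\Pi_\infty\to1+\theta^{-1/2}$. Monotonicity in $h$ yields the threshold.

(ii) If $\gamma/d^2\to s\in(0,\infty)$, then $\ell_\infty/d\to\lambda$ and $F_\infty\to1/(2\lambda)+\log(\lambda^2/s)$, while $dp_0\to s^{-1/2}$.

If $\gamma/d^2\to0$, put $t:=d/(1+\sqrt\gamma)\to\infty$. Then $F_\infty\le C+2\log t$ and $dp_0\ge t$.

If $\gamma/d^2\to\infty$, then $b_\infty\sim\sqrt\gamma/2=o(\gamma/d)$. The first term of (4) and the difference of digamma values are each asymptotic to $d/(2\sqrt\gamma)$, while $dp_0\sim d/\sqrt\gamma$. ■
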